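# Sensitivity analysis for principal ignorability violation: a short proof of identification, influence functions and rate conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal ignorability identifies complier and noncomplier average causal effects, but the data cannot confirm it. Nguyen, Stuart, Scharfstein and Ogburn replace it with an odds ratio, generalized odds ratio, mean ratio or standardized mean difference assumption. In each case they identify the effects, find their influence functions, and give rate conditions for asymptotically normal estimation. We give a short, self-contained proof of this result, with the same estimators and rates. The three ratio assumptions are instances of one quadratic equation. Subtracting two copies of it gives uniqueness of the solution, its derivatives and an exact second-order remainder. One error decomposition then yields both the influence functions and asymptotic normality for all the models. We make explicit the boundedness conditions used in the original proof, and show that the rate statement is false if they are omitted.

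## 1 Introduction

When a treatment is available only to those assigned to it, a study population consists of two principal strata [2]. *Compliers* would accept an offer of treatment and *noncompliers* would decline it. The control arm mixes the two strata, so the effect of assignment within a stratum is not identified without a further assumption. *Principal ignorability* (PI) [3,4] supplies one: given covariates, the strata have the same mean outcome under control.

Nguyen et al. [1] allow these means to differ by a specified odds ratio (OR), generalized odds ratio (GOR), mean ratio (MR), or standardized mean difference with equal variances (SMDe). Their main result is spread over several propositions and has three parts. Under each sensitivity assumption:

- the principal causal effects are identified (their Propositions 5 and 8);
- the effects have explicit influence functions, or IFs (their Propositions 6 and 9);
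- the IF-based estimator is root-$n$ consistent and asymptotically normal under rate conditions on nuisance estimation (their Proposition 13).

### 1.1 Our contribution

We prove all three parts, together with the PI case. The proof in [1] solves a quadratic and rejects one root by a case analysis. It derives the IFs one at a time from a six-part decomposition of the tangent space. It then expands the errors of six component estimators term by term, and cancels the apparent first-order terms separately for each model.

Two steps replace this work. First, we write the ratio assumptions as one quadratic equation and leave it unsolved. The product rule for differences extracts everything we need from it, and no square root is differentiated. The SMDe model is the PI model plus one product, and the same rule handles it. Second, we split the error of the estimated IF into a mean-zero part and a part that is pointwise of second order. Along a submodel this identity gives the IF. At estimated nuisance functions it gives asymptotic normality.

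### 1.2 Related work

The closest work is [1], from which we take the models, estimators and rates. The MR parameter comes from Ding and Lu [4], and Jiang, Yang and Ding [5] develop multiply robust estimation under PI. The OR case of our quadratic is the defining equation of Plackett's copula [6,7]. Tong et al. [8] use a conditional odds ratio to relax monotonicity, and Chen, Harhay and Li [9] give bounds under PI violation.

The statistical tools are standard. The chain rule for IFs, the passage from a second-order expansion to an IF, and the sample-splitting argument are reviewed by Kennedy [10]; see also [11].

The usual shortcut for such functionals is Taylor's theorem with a bounded Hessian. For example, He and Li [12, Theorem 1] treat copula functionals with bounded second derivatives and margins bounded away from 0 and 1. Here that route would still require selecting the root and controlling the Hessian up to the boundary. The MR model would need a further argument, since its Hessian grows with the outcome mean and its rate conditions do not control the squared error of that mean. Equations (6) and (7) below replace all of these steps.

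Section 2 fixes notation. Sections 3 and 4 treat the ratio-type and difference-type parameters, Section 5 gives the IFs and rate conditions, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setting, estimands, and the IF-based estimator

### 2.1 Setting and standard assumptions

Let $X$ be baseline covariates, $Z\in\{0,1\}$ the assignment, $C\in\{0,1\}$ the complier indicator, and $Y_0,Y_1$ integrable potential outcomes. The data are $n$ i.i.d. copies of $O=(X,Z,ZC,Y)$. With $e_z=\mathrm P(Z=z\mid X)$, assume:

- **A0 (consistency):** $Y=Y_Z$, and the treatment received is $ZC$.
- **A1 (ignorability):** $Z$ is independent of $(C,Y_0,Y_1)$ given $X$.
- **A2 (positivity):** $0<e_1<1$.

Fix $c\in\{0,1\}$ with $\mathrm P(C=c)>0$, and let $D=\mathrm I(C=c)$. The estimand is $\Delta_c=\mathrm E[Y_1-Y_0\mid C=c]$. Suppressing the argument $X$, write $\mu_{zc}=\mathrm E[Y_z\mid X,C=c]$ and

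$$
p=\mathrm E[D\mid X],\qquad q=p\mu_{1c},\qquad g=p\mu_{0c},\qquad m=\mathrm E[Y_0\mid X],\qquad v=\sigma^2=\operatorname{var}(Y_0\mid X).
$$

The variance is needed only under SMDe. In [1], $p,m,v$ are called $\pi_c(X),\mu_0(X),\sigma_0^2(X)$, and $\mathrm E[q],\mathrm E[g]$ are called $\nu_{1c},\nu_{0c}$. Iterated expectation gives

$$
\Delta_c=\frac{\mathrm E[q-g]}{\mathrm E[p]},\qquad m-g=(1-p)\mu_{0,1-c}. \tag{1}
$$

By A0–A2, $p$ and $q$ are the regressions of $D$ and $DY$ on $X$ in the treatment arm. Likewise, $m$ and $v$ are the conditional mean and variance of $Y$ in the control arm. Only $g$ remains to be identified.

### 2.2 The sensitivity assumptions

Fix $\rho>0$ or $\eta\in\mathbb R$. One of the following is assumed, with the relation between the strata imposed where $0<p<1$.

- **A4-GOR:** $l\le Y_0\le h$ for constants $l<h$, and $(\mu_{01}-l)(h-\mu_{00})=\rho(\mu_{00}-l)(h-\mu_{01})$.
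- **A4-MR:** $\mu_{01}=\rho\mu_{00}$.
- **A4-SMDe:** given $X$, $Y_0$ has the same finite standard deviation $s=s(X)$ in both strata, and $\mu_{01}-\mu_{00}=\eta s$.

The OR assumption is A4-GOR with $l=0$ and $h=1$. PI is A4-MR with $\rho=1$. To treat both strata at once, put $\rho_1=\rho$, $\rho_0=1/\rho$, $\eta_1=\eta$ and $\eta_0=-\eta$.

### 2.3 The estimator

Each assumption will make $g$ a known function of $\theta=(p,q,m,v)$. We index the coordinates $\theta_j$ by their names. **Except under SMDe, the coordinate $v$ and all terms indexed by it are omitted.** Each coordinate has an arm $z_j$ and a residual $U_j$:

| $j$ | $p$ | $q$ | $m$ | $v$ |
|---|---|---|---|---|
| $z_j$ | $1$ | $1$ | $0$ | $0$ |
| $U_j$ when $Z=z_j$ | $D-p$ | $DY-q$ | $Y-m$ | $(Y-m)^2-v$ |

Set $U_j=0$ in the other arm, and let $W_j=\mathrm I(Z=z_j)/e_{z_j}$. Then $\mathrm E[U_j\mid X,Z]=0$ and $\mathrm E[W_j\mid X]=1$. For $f\in\{p,q,g\}$, regarded as a function of $\theta$ with partial derivatives $f_j$, define

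$$
\phi_f=f+\sum_j W_jf_jU_j. \tag{2}
$$

A tilde means evaluation at other values $(\tilde e_1,\tilde\theta)$ of the nuisance functions, with $\tilde e_0=1-\tilde e_1$. These values lie in their natural ranges: $0<\tilde e_1<1$, $\tilde p\in[0,1]$, $\tilde m\in[l,h]$ under GOR, and $\tilde v>0$ under SMDe.

For estimation we take $\tilde q=\tilde p\tilde\mu_{1c}$. As in [1, Section 6.3], the nuisance functions are fitted on an independent sample or by cross-fitting, with a fixed number of folds. With $\mathrm P_n$ the sample average,

$$
\hat\Delta_c=\frac{\mathrm P_n(\tilde\phi_q-\tilde\phi_g)}{\mathrm P_n\tilde\phi_p}. \tag{3}
$$

The formulas in Corollary 1 and Proposition 2 show that this is the estimator $\hat\Delta_{c,\mathrm{IF}}$ of [1].

For any quantity $a$, write $\delta a=a-\tilde a$ and $\bar a=(a+\tilde a)/2$. The linearization error of $f$ is

$$
r_f=\delta f-\sum_j\tilde f_j\,\delta\theta_j. \tag{4}
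$$

Clearly $r_p=r_q=0$. The next two sections compute $r_g$.

## 3 The ratio-type sensitivity parameters

Under GOR we rescale the outcome so that $l=0$ and $h=1$. Undoing the rescaling sends $q,g$ to $(h-l)q+lp$ and $(h-l)g+lp$, and acts on (2) in the same way. It therefore multiplies both $\Delta_c$ and $\hat\Delta_c$ by $h-l$.

Put $\kappa=\rho_c-1$. Let $t=1$ under GOR and $t=0$ under MR. The common equation is

$$
g-pm=\kappa\,(p-tg)(m-g). \tag{5}
$$

Its domain is $p\in[0,1]$, with $m\in[0,1]$ if $t=1$ and $m\in\mathbb R$ if $t=0$. When $t=1$, call a solution *admissible* if the four cells $g$, $p-g$, $m-g$ and $1-p-m+g$ are nonnegative. When $t=0$, every solution is admissible. Define three affine functions of $(p,m,g)$:

$$
A=m+\kappa(m-g),\qquad B=p+\kappa(p-tg),\qquad \beta=1+\kappa\,[(p-tg)+t(m-g)].
$$

**Proposition 1 (GOR- and MR-based identification and remainder).** *Equation (5) has exactly one admissible solution $g(p,m)$. Under A0–A2 and the corresponding sensitivity assumption, it equals $p\mu_{0c}$. It satisfies $|g|\le|m|$ and $\beta\ge\min(1,\rho_c)$. For any two points of the domain,*

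$$
\bar\beta\,\delta g=\bar A\,\delta p+\bar B\,\delta m. \tag{6}
$$

*Its partial derivatives are $g_p=A/\beta$ and $g_m=B/\beta$, and*

$$
\tilde\beta\,r_g=\delta p\,\delta m+\kappa\,(\delta p-t\,\delta g)(\delta m-\delta g). \tag{7}
$$

The closed forms in [1] follow. We use them only to match our estimator and IFs with theirs.

**Corollary 1 (Closed forms).** *If $\kappa=0$, then $g=pm$. Under MR, $\beta=1+\kappa p$ and*

$$
g=\frac{\rho_cpm}{\beta},\qquad g_p=\frac{\rho_cm}{\beta^2},\qquad g_m=\frac{\rho_cp}{\beta}.
$$

*Under GOR with $\kappa\ne0$, let $\alpha=1+\kappa(p+m)$. Then $\beta=\sqrt{\alpha^2-4\kappa\rho_cpm}$ and*

$$
g=\frac{\alpha-\beta}{2\kappa},\qquad g_p=\frac12-\frac{\alpha}{2\beta}+\frac{\rho_cm}{\beta},\qquad g_m=\frac12-\frac{\alpha}{2\beta}+\frac{\rho_cp}{\beta}.
$$

*Remark 1 (Reading off the rates).* Under PI, the right side of (7) is $\delta p\,\delta m$. Under MR it is still a multiple of $\delta p$, so a good principal score estimate can compensate for a slowly converging outcome regression. Under GOR that factor is lost, and both squared errors enter.

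## 4 The difference-type sensitivity parameter

Let $w=p(1-p)$, and define the smooth function $k$ on $[0,1]$ by

$$
k(p)=\frac{\eta_cw}{\sqrt{1+\eta^2w}},\qquad\text{so that}\qquad k'(p)=\frac{\eta_c(1-2p)(2+\eta^2w)}{2(1+\eta^2w)^{3/2}}.
$$

**Proposition 2 (SMDe-based identification and remainder).** *Under A0–A2 and A4-SMDe,*

$$
g=pm+k(p)\,\sigma. \tag{8}
$$

*For $v,\tilde v>0$, this function has $g_p=m+k'\sigma$, $g_m=p$, $g_v=k/(2\sigma)$, and*

$$
r_g=\delta p\,\delta m+\sigma(\delta k-\tilde k'\delta p)+\tilde k'\,\delta p\,\delta\sigma-\frac{\tilde k}{2\tilde\sigma}(\delta\sigma)^2. \tag{9}
$$

Propositions 1 and 2 identify $\mu_{0c}=g/p$ where $p>0$, and they identify $\Delta_c$ through (1).

## 5 Influence functions and rate conditions

### 5.1 The main result

Write $\|\cdot\|$ for the $L_2(\mathrm P)$ norm, with fitted functions held fixed. We use two regularity conditions, discussed in Section 5.2.

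- **B1 (the law):** $e_0$ and $e_1$ are bounded away from zero, $\mu_{1c}$ and $m$ are bounded, and $\|U_j\|<\infty$ for each $j$. Under SMDe, $\sigma$ and $1/\sigma$ are also bounded.
- **B2 (the estimates):** $\|1/\tilde e_z\|_\infty=O_p(1)$ for $z=0,1$. Under SMDe, also $\|1/\tilde\sigma\|_\infty=O_p(1)$.

The principal score and its estimate may equal 0 or 1. Beyond the GOR range restriction, neither the outcome nor its fitted regressions need be bounded.

The nonparametric IF of a functional $\psi$ is the mean-zero $\varphi\in L_2(\mathrm P)$ such that $\frac{d}{d\lambda}\psi(\mathrm P_\lambda)|_{\lambda=0}=\mathrm E[S\varphi]$ whenever $d\mathrm P_\lambda=(1+\lambda S)\,d\mathrm P$ with $S(O)$ bounded and of mean zero. It is unique because such $S$ are dense among mean-zero elements of $L_2(\mathrm P)$.

**Proposition 3 (IFs and asymptotic normality).** *Assume A0–A2, B1, and one of PI, A4-GOR, A4-MR and A4-SMDe.*

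*(a) For $f\in\{p,q,g\}$, the IF of $\mathrm E[f]$ is $\phi_f-\mathrm E[f]$. The IF of $\Delta_c$ is*

$$
\varphi=\frac{\phi_q-\phi_g-\Delta_c\phi_p}{\mathrm E[p]}. \tag{10}
$$

*(b) Suppose also that B2 holds, that every nuisance estimator is consistent in $\|\cdot\|$, that*

$$
\|\delta e_1\|\,\big(\|\delta p\|+\|\delta\mu_{1c}\|+\|\delta m\|\big)=o_p(n^{-1/2}),
$$

*and that the condition for the chosen model holds:*

- *PI: $\|\delta p\|\,\|\delta m\|=o_p(n^{-1/2})$.*
- *OR or GOR: $\|\delta p\|$ and $\|\delta m\|$ are $o_p(n^{-1/4})$.*
- *MR: $\|\delta p\|=o_p(n^{-1/4})$ and $\|\delta p\|\,\|\delta m\|=o_p(n^{-1/2})$.*
- *SMDe: $\|\delta p\|$, $\|\delta m\|$ and $\|\delta v\|$ are $o_p(n^{-1/4})$, and $\|\delta e_1\|\,\|\delta v\|=o_p(n^{-1/2})$.*

*Then $\hat\Delta_c-\Delta_c=\mathrm P_n\varphi+o_p(n^{-1/2})$. Hence $\sqrt n(\hat\Delta_c-\Delta_c)$ converges in distribution to $\mathrm N(0,\operatorname{var}\varphi)$.*

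These are exactly the rates in Propositions 12 and 13 of [1].

### 5.2 The boundedness conditions

The printed statements of those two propositions bound $1/\tilde e_z$ only in $L_2$, and list only the positivity part of B1. Their proof [1, Appendix G] uses more. In bounding the remainders, it takes coefficients containing $1/\tilde e_z$, $\mu_{1c}$, $m$, $\sigma$, $1/\sigma$ and $1/\tilde\sigma$ outside expectations as $O_p(1)$ factors. It also needs finite variances for the central limit theorem. B1 and B2 record these requirements. Some such conditions are unavoidable.

**Proposition 4 (Failure without boundedness).** *Proposition 3(b) becomes false under any one of the following changes:*

1. *the uniform bound on $1/\tilde e_z$ is replaced by an $L_2$ bound;*
2. *boundedness of $\mu_{1c}$ is dropped;*
3. *under SMDe, the bound on $1/\tilde\sigma$ is dropped.*

*In each case $\sqrt n\,|\hat\Delta_c-\Delta_c|$ can tend to infinity in probability.*

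## 6 Discussion

The sensitivity assumption enters the statistical argument only through three pointwise bounds, collected in Lemma 1 of Appendix C. Another assumption that expresses $g$ through $(p,m,v)$ can be handled by checking those bounds. For the ratio models they come from the defining equation, and they hold up to the boundary because $\beta$ is a weighted average of $1$ and $\rho_c$.

We have not revisited the other estimators in [1], its methods for choosing a parameter range, or its study of finite-sample bias.

# Appendix

We use the product and quotient rules for differences:

$$
\delta(ab)=\bar a\,\delta b+\bar b\,\delta a=\tilde a\,\delta b+\tilde b\,\delta a+\delta a\,\delta b,\qquad \delta(a/b)=\frac{\delta a-(a/b)\,\delta b}{\tilde b}. \tag{11}
$$

## A. Proofs for Section 3 – Ratio-type parameters

**Proof of Proposition 1.** Both assumptions say that $\mu_{0c}(1-t\mu_{0,1-c})=\rho_c\,\mu_{0,1-c}(1-t\mu_{0c})$. Multiplying by $p(1-p)$ and using (1) gives

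$$
g\,[1-p-t(m-g)]=\rho_c\,(p-tg)(m-g). \tag{12}
$$

This also holds when $p=0$, where $g=0$, and when $p=1$, where $g=m$. Subtracting $(p-tg)(m-g)$ from both sides turns (12) into (5). Under GOR the stratum means lie in $[0,1]$, so the four cells are nonnegative. Thus $p\mu_{0c}$ is an admissible solution.

An admissible solution exists throughout the domain. For $t=0$, equation (12) is linear and gives $g=\rho_cpm/(\rho_cp+1-p)$. For $t=1$, the cells are nonnegative on the interval $\max(0,p+m-1)\le g\le\min(p,m)$. The left side of (12) vanishes at the lower end, the right side vanishes at the upper end, and both sides are nonnegative. The intermediate value theorem gives a solution. In both cases $|g|\le|m|$.

The bracket in the definition of $\beta$ lies in $[0,1]$, because it is either $p$ or the sum of two of four nonnegative cells that add to 1. Hence $\beta$ lies between $1$ and $\rho_c$.

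Now subtract (5) at two admissible solutions. The first product rule in (11) gives

$$
\delta g-\bar m\,\delta p-\bar p\,\delta m=\kappa\big[(\bar m-\bar g)(\delta p-t\,\delta g)+(\bar p-t\bar g)(\delta m-\delta g)\big],
$$

which is (6). Taking $\delta p=\delta m=0$ proves uniqueness. Since $A$ and $B$ are locally bounded, (6) shows that $g$ is continuous. Letting one point approach the other then gives $g_p=A/\beta$ and $g_m=B/\beta$, as one-sided derivatives on the boundary.

The same subtraction with the second product rule gives

$$
\tilde\beta\,\delta g=\tilde A\,\delta p+\tilde B\,\delta m+\delta p\,\delta m+\kappa(\delta p-t\,\delta g)(\delta m-\delta g),
$$

which is (7). ∎

**Proof of Corollary 1.** We have $A=\rho_cm-\kappa g$ and $B=\rho_cp-t\kappa g$. For $t=0$, substitute $g=\rho_cpm/\beta$. For $t=1$, equation (5) reads $\kappa g^2-\alpha g+\rho_cpm=0$, and $\beta=\alpha-2\kappa g$. So $\beta^2=\alpha^2-4\kappa\rho_cpm$, and we already know that $\beta>0$. Substituting $\kappa g=(\alpha-\beta)/2$ into $A$ and $B$ gives the derivatives. ∎

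## B. Proof for Section 4 – Difference-type parameter

**Proof of Proposition 2.** If $w=0$, then $g=pm$. Otherwise the law of total variance gives $\sigma^2=s^2+w(\eta s)^2$, and (1) gives $g-pm=w(\mu_{0c}-\mu_{0,1-c})=w\eta_cs$. Eliminating $s$ yields (8), and the derivatives follow.

The term $pm$ contributes $\delta p\,\delta m$ to $r_g$. The term $k\sigma$ contributes

$$
\sigma\,\delta k+\tilde k\,\delta\sigma-\tilde k'\tilde\sigma\,\delta p-\frac{\tilde k}{2\tilde\sigma}\,\delta v.
$$

Put $\tilde\sigma=\sigma-\delta\sigma$ in the third term and $\delta v=2\tilde\sigma\,\delta\sigma+(\delta\sigma)^2$ in the fourth to obtain (9). ∎

## C. Proofs for Section 5.1 – IFs and rate conditions

In the two lemmas, B1 holds and $f\in\{p,q,g\}$. The tilde functions are nonrandom and square integrable, with $1/\tilde e_z\le K$ and, under SMDe, $1/\tilde\sigma\le K$. The symbol $\lesssim$ hides a constant that depends only on $K$, the true law and the sensitivity parameter. Let $|\delta\theta|=\sum_j|\delta\theta_j|$, with $L_2$ norm $\|\delta\theta\|$, and let $d=|\delta e_1|+|\delta\theta|$. Put

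$$
Q=\begin{cases}
|\delta p\,\delta m| & \text{under PI},\\
(\delta p)^2+(\delta m)^2 & \text{under GOR},\\
(\delta p)^2+|\delta p\,\delta m| & \text{under MR},\\
(\delta p)^2+(\delta m)^2+(\delta v)^2 & \text{under SMDe}.
\end{cases}
$$

**Lemma 1 (Pointwise bounds).**

1. *$|f_j|\lesssim1$ for all $j$, and $|\tilde f_j|\lesssim1$ for $j\ne p$.*
2. *$|\delta f_j|\lesssim|\delta\theta|$ for all $j$.*
3. *$|r_f|\lesssim Q$.*

**Proof.** Only $f=g$ needs an argument.

In the ratio models, $|A|\lesssim|m|$, $|B|\lesssim1$ and $1/\beta\lesssim1$ throughout the domain. This gives part 1, and also $|\bar A|\lesssim1+|\delta m|$. Since $|\delta p|\le1$, equation (6) yields $|\delta g|\lesssim|\delta p|+|\delta m|$. The same bound holds for $\delta A$, $\delta B$ and $\delta\beta$, because $A,B,\beta$ are affine. Part 2 now follows from the quotient rule, and part 3 from (7).

Under SMDe, $k$, $k'$ and $k''$ are bounded on $[0,1]$, which gives part 1. Also $|\delta\sigma|=|\delta v|/(\sigma+\tilde\sigma)\lesssim|\delta v|$. Part 2 follows from $\delta g_p=\delta m+\sigma\,\delta k'+\tilde k'\,\delta\sigma$, from $\delta g_m=\delta p$, and from the quotient rule for $g_v$. Part 3 follows from (9), since $|\delta k-\tilde k'\delta p|\lesssim(\delta p)^2$. ∎

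**Lemma 2 (Error decomposition).** *We have $\tilde\phi_f=\phi_f+M+R$, where $\mathrm E[M]=0$ and*

$$
\mathrm E|R|\lesssim\|\delta e_1\|\,\|\delta\theta\|+\mathrm E[Q].
$$

*For fixed $K$, $\|M\|\to0$ as $\|d\|\to0$, uniformly over the tilde functions.*

**Proof.** In arm $z_j$ we have $\tilde U_j=U_j+\delta\theta_j$, with the additional terms $2U_m\delta m+(\delta m)^2$ when $j=v$. By (4), $\tilde f=f-r_f-\sum_j\tilde f_j\delta\theta_j$. Substituting these into (2) gives the decomposition, with

$$
\begin{aligned}
M&=-\sum_j\delta(W_jf_j)\,U_j+\sum_j(W_j-1)\tilde f_j\,\delta\theta_j+2\tilde W_v\tilde f_v\,\delta m\,U_m,\\
R&=-r_f-\sum_j\delta W_j\,\tilde f_j\,\delta\theta_j+\tilde W_v\tilde f_v(\delta m)^2.
\end{aligned} \tag{13}
$$

The weights are bounded, and $|\delta W_j|\lesssim|\delta e_1|$. Lemma 1 gives $|\tilde f_j\delta\theta_j|\lesssim|\delta\theta|$; for $j=p$, use $|\tilde f_p\delta p|\le|f_p\delta p|+|\delta f_p|$. Hence $|R|\lesssim|\delta e_1||\delta\theta|+Q$, and Cauchy–Schwarz gives the bound on $\mathrm E|R|$.

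The last two terms of $M$ have norm $\lesssim\|d\|$, since under SMDe $\mathrm E[U_m^2\mid X]\le v\lesssim1$. In the first term, $|\delta(W_jf_j)|\lesssim d$ for all $j$, and $|\delta(W_jf_j)|\lesssim1$ for $j\ne p$. Since $|U_p|\le1$, for every $L\ge1$ we get

$$
\|M\|\lesssim L\|d\|+\sum_j\big\|U_j\,\mathrm I(|U_j|>L)\big\|.
$$

Let $\|d\|\to0$ and then $L\to\infty$. Finally, $\mathrm E[M]=0$ because $\mathrm E[U_j\mid X,Z]=0$ and $\mathrm E[W_j\mid X]=1$. ∎

**Proof of Proposition 3.** By B1 and Lemma 1, $\phi_f\in L_2(\mathrm P)$. Its mean is $\mathrm E[f]$.

*Part (a).* Take the tilde functions to be the nuisance functions of $\mathrm P_\lambda$. Given $X$, or given $(X,Z)$, the density of $\mathrm P_\lambda$ relative to $\mathrm P$ is uniformly $1+O(\lambda)$. So $\tilde e_z=e_z(1+O(\lambda))$. Likewise $\tilde v=v(1+O(\lambda))$, because a variance is a minimum of mean squared deviations. For $j=p,q,m$,

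$$
|\delta\theta_j|=\big|\mathrm E_\lambda[U_j\mid X,Z=z_j]\big|\lesssim|\lambda|\;\mathrm E\big[|U_j|\mid X,Z=z_j\big].
$$

The last conditional expectation is in $L_2$ by Jensen's inequality and B1. Thus $\|d\|=O(\lambda)$, and one $K$ serves for all small $\lambda$. As $Q\le d^2$, Lemma 2 gives $\|M\|=o(1)$ and $\mathrm E|R|=O(\lambda^2)$. Therefore

$$
\mathrm E_\lambda[\tilde f]=\mathrm E_\lambda[\tilde\phi_f]=\mathrm E\big[(1+\lambda S)(\phi_f+M+R)\big]=\mathrm E[f]+\lambda\,\mathrm E[S\phi_f]+o(\lambda).
$$

So the IF of $\mathrm E[f]$ is $\phi_f-\mathrm E[f]$. Differentiating the ratio in (1) gives (10).

*Part (b).* Take the tilde functions to be the estimates for one fold, and condition on their training data. By B2, it suffices to work on the event that the bounds hold with a fixed $K$. Since $|\delta q|\le|\mu_{1c}||\delta p|+|\delta\mu_{1c}|$, the hypotheses and Lemma 2 give $\|M\|=o_p(1)$ and $\mathrm E|R|=o_p(n^{-1/2})$.

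With sums taken over the fold, $n^{-1/2}\sum_iM(O_i)$ has conditional mean zero and variance at most $\|M\|^2$. The sum $n^{-1/2}\sum_i|R(O_i)|$ has conditional mean at most $\sqrt n\,\mathrm E|R|$. Both sums are $o_p(1)$, by the Chebyshev and Markov inequalities. Adding the folds gives $\mathrm P_n\tilde\phi_f=\mathrm P_n\phi_f+o_p(n^{-1/2})$. Hence

$$
\hat\Delta_c-\Delta_c=\frac{\mathrm P_n(\tilde\phi_q-\tilde\phi_g-\Delta_c\tilde\phi_p)}{\mathrm P_n\tilde\phi_p}=\frac{\mathrm E[p]\,\mathrm P_n\varphi+o_p(n^{-1/2})}{\mathrm E[p]+o_p(1)}. \tag{14}
$$

The central limit theorem and Slutsky's lemma finish the proof. ∎

## D. Proof for Section 5.2 – Counterexamples

**Proof of Proposition 4.** Let $X$, $Z$ and $(C,Y_0)$ be independent, with $X$ uniform on $(0,1)$ and $Z,C$ Bernoulli$(1/2)$. Let $Y_0$ be bounded and nonconstant, and let it satisfy the chosen sensitivity assumption. Under SMDe, take $Y_0$ to be $\eta C$ plus an independent random sign, with $\eta\ne0$.

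Put $a=n^{-3/5}$. Use nonrandom estimates equal to the truth, apart from the changes on $\{X\le a\}$ listed below. Write $R_f$ for the term $R$ in (13).

1. Let $Y_1=0$, and set $\tilde e_1=\sqrt a$ and $\tilde\mu_{1c}=1$. Then $\|1/\tilde e_1\|^2\le5$ and $1/\tilde e_0$ is bounded. Here $R_p=R_g=0$ and $\mathrm E[R_q]=a/2-\sqrt a/4$.
2. Let $Y_1=X^{-1/5}$, which has a finite fourth moment, and set $\tilde e_1=\tilde p=1/4$. Then $\mathrm E[R_p]$ and $\mathrm E[R_g]$ are $O(a)$, while $\mathrm E[R_q]=\frac5{16}a^{4/5}$.
3. Under SMDe, let $Y_1=0$ and set $\tilde v=a$. Then $R_p=R_q=0$, and (9) gives $\mathrm E[R_g]=\frac12k(1/2)(\sigma-\sqrt a)^2\sqrt a$.

In each example, the errors in $e_1$, $p$, $\mu_{1c}$, $m$ and $v$ have norm $O(\sqrt a)=o(n^{-1/4})$. So every rate condition holds, and only the stated boundedness condition fails.

The decomposition (13) and the equality $\mathrm E[M]=0$ need only integrability, so they remain valid. Each $\|\tilde\phi_f\|$ is bounded in $n$. Thus in the first ratio of (14), the denominator tends to $1/2$ in probability, and the numerator equals

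$$
\mathrm E[R_q-R_g-\Delta_cR_p]+O_p(n^{-1/2}).
$$

This expectation has exact order $n^{-3/10}$ in examples 1 and 3, and $n^{-12/25}$ in example 2. Both dominate $n^{-1/2}$. ∎
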